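\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}

\title{Uniqueness and chattering of penalized equilibria for time-inconsistent stopping problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What does the waiting region of a penalized time-inconsistent stopping problem look like? We study this question for cost minimization under pseudo-exponential discounting, with a reversible diffusion in any dimension. We show that the weak equilibria of the stopping problem, pure or randomized, correspond exactly to the solutions of a fourth-order obstacle problem. Under a condition at infinity, which cannot be dropped, the equilibrium value is unique. Each penalized problem then has a unique relaxed solution, and these solutions converge to the equilibrium. Their shape, however, differs from that of the limit. If the equilibrium randomizes at a positive rate on an open set, the penalized problem has no pure stationary solution for any large penalty $K$, and its relaxed solution chatters near the edge of that set. In dimension one the waiting region has infinitely many components, which accumulate geometrically with an explicit ratio of order $K^{2/3}$. This already happens in a standard real option model.

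\vskip 10pt\noindent
{\bf Mathematics Subject Classification:} 60G40, 93E20, 35R35, 49J30
\vskip 10pt\noindent
{\bf Keywords:} time-inconsistent stopping, penalization, uniqueness of equilibrium, fourth-order obstacle problem, Fuller phenomenon
\end{abstract}

\section{Introduction}

The timing of an investment or an abandonment is usually modelled as a stopping problem, and computed by penalizing the associated variational inequality (\cite{Fr82}, \cite{FV02}). The penalty $K(\cdot)^+$ has a simple meaning: the agent may stop only at a rate between $0$ and $K$. Under exponential discounting, it is optimal to use rate $0$ in a waiting region $W^K$ and rate $K$ outside it.

Under non-exponential discounting one looks for an equilibrium among successive selves; see \cite{CL18,CL20}, \cite{EWZ20} and \cite{BWZ23} for weak equilibria. \cite{LY26} formulated the penalized system in this setting, again with the two rates $0$ and $K$. They assume that it has solutions (their Assumption 2) and that the values converge (their Theorem 3.4(a)), and in both of their examples they take $W^K$ to be an interval. We ask whether such a solution exists, whether it is unique, and what $W^K$ looks like.

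For nonnegative rewards under decreasing impatience, pure strategies suffice. On a finite horizon, \cite{WZ26} construct pure weak equilibria in any dimension by a monotone iteration, and their Remark 2.6 describes pure solutions for a fixed $K$. Costs behave differently, because a self who expects her successors to pay promptly is tempted to delay. \cite{TWZ21} found a real option problem with pseudo-exponential discounting that has no pure equilibrium. For that problem \cite{BCL24} constructed a randomized equilibrium, which combines a stopping rate with a local time push, by a one-dimensional ansatz and a verification theorem. We work with costs and this discount function, which is also the one used by \cite{LY26}. We obtain three groups of results.

First, we identify the equilibria among all Markov randomized strategies with the solutions of one scalar obstacle problem of order four (Theorem \ref{char}). When immediate stopping is never used, it is the obstacle problem for a plate (\cite{CF79}) with lower-order terms, and the local time push corresponds to the reaction force at the edge of the contact set.

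Second, we prove uniqueness for the stopping problem and for every penalized problem, and deduce convergence with no hypothesis on the solutions (Theorems \ref{unique} and \ref{conv}). We know of no earlier uniqueness theorem for randomized weak equilibria of diffusions on an infinite horizon. Without our condition at infinity, uniqueness fails even for Brownian motion with drift (Proposition \ref{counter}).

Third, we describe the penalized equilibrium (Theorem \ref{main}). Inside the region of randomization, penalization is exact for large $K$, so a pure solution cannot exist. Near the edge of this region, the penalized agent passes from randomizing to waiting through infinitely many alternations of the rates $0$ and $K$. The reason is that the rate first affects the difference between cost and value, near its zeros, through the fourth derivative.

Several tools come from other fields. After a change of variables, our system resembles the mean field game of optimal stopping of \cite{Be18}, and one half of our energy identity is the cross pairing of \cite{LL07}. Here the entry rate of the ``population'' depends on the value function with the unfavourable sign, and a second identity is needed to absorb it. Exactness is proved by a local energy method, as in \cite{Be84}. The one-dimensional blow-up is the asymmetric form of the problem of \cite{Fu63}, whose self-similar solution is classical (\cite{BP67}, \cite{ZB94}); we rederive what we need.

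Section \ref{S2} sets up the problems and characterizes equilibria. Section \ref{S3} treats uniqueness and convergence, and Section \ref{S4} treats chattering. Section \ref{S5} discusses the assumptions, and Section \ref{S6} gives two examples.

\section{Problem Formulation and the Penalized Problem}\label{S2}

\subsection{The time-inconsistent stopping problem}

Let $dX_t=\mu(X_t)dt+\sigma(X_t)dB_t$ in $\mathbb R^d$, with generator $\A$. The cost of stopping at $\tau$ is
\[
J(x;\tau)=\E_x\Big[\int_0^\tau\beta(t)H(X_t)dt+\beta(\tau)\psi(X_\tau)\Big],\qquad \beta(t)=\beta_1e^{-r_1t}+\beta_2e^{-r_2t},
\]
where $0<r_1<r_2$, $\beta_i>0$ and $\beta_1+\beta_2=1$. The last term is zero on $\{\tau=\infty\}$. Up to sign, this is the objective of \cite{LY26} with $G=0$ and the running term of their Remark 1. The following assumption is in force throughout.

\begin{assumption}\label{A1}
(1) $\mu$ and $\sigma$ are smooth and Lipschitz, and each matrix $\sigma(x)$ is invertible.\\
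(2) $\A\varphi=\frac1{2\pi}\operatorname{div}(\pi\sigma\sigma^\top\nabla\varphi)$ for a smooth function $\pi>0$. (This is automatic if $d=1$.)\\
(3) $H$ and $\psi$ are smooth and positive, and $H,\psi,\A\psi$ are bounded.
\end{assumption}

We also write $\pi$ for the measure $\pi(x)dx$, and identify a function $f$ with the measure $f\pi$. Put
\[
\Gamma(f,g)=\tfrac12\nabla f\cdot\sigma\sigma^\top\nabla g,\qquad \Gamma(f)=\Gamma(f,f),\qquad \mathcal W=\textstyle\bigcap_{p<\infty}W^2_{p,loc}.
\]
The semigroup $P_t$ and the resolvent $\R_r$ of $X$ are $\pi$-symmetric. We use two standard facts, valid for $r>0$. For bounded $f$, the only bounded solution of $(r-\A)y=f$ is $\R_rf\in\mathcal W$. If $y$ is bounded and $\nu=(r-\A)y$ is a nonnegative measure, then $y$ agrees a.e.\ with the $r$-excessive function $\R_r\nu$ (Riesz decomposition).

A \emph{Markov strategy} is a multiplicative functional $M$ of $X$ (\citealp[Chapter III]{BG68}). Thus $M$ is adapted, right-continuous, nonincreasing and $[0,1]$-valued, and $M_{t+s}=M_t\,(M_s\circ\theta_t)$ a.s. It stops at $\tau=\inf\{t:M_t\le\xi\}$, where $\xi$ is an independent uniform variable. This covers hitting times, stopping rates and local time pushes. Define
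\[
w_i(x)=\E_x\Big[\int_0^\tau e^{-r_it}H(X_t)dt+e^{-r_i\tau}\psi(X_\tau)\Big],\qquad V=\beta_1w_1+\beta_2w_2=J(\cdot\,;\tau).
\]
Let $V_h=J(\cdot\,;h+\tau\circ\theta_h)$ be the cost of waiting for a time $h$ and then following $M$.

\begin{definition}[equilibrium]
$M$ is an equilibrium if, at every point of $\mathbb R^d$,
\[
V\le\psi\qquad\text{and}\qquad\liminf_{h\downarrow0}\frac{V_h-V}{h}\ge0 .
\]
\end{definition}

For pure strategies this is the definition of \cite{TWZ21}.

\subsection{The penalized problem}

For $K>0$, a \emph{relaxed solution} of the penalized problem consists of bounded $w_1,w_2\in\mathcal W$ and a measurable $u$ such that, with $V=\beta_1w_1+\beta_2w_2$,
\begin{equation}\label{pen}
(r_i-\A)w_i=H+Ku(\psi-w_i),\qquad 1_{\{V>\psi\}}\le u\le1_{\{V\ge\psi\}}\quad\text{a.e.}
\end{equation}
This is the extended HJB system for stopping at a rate $Ku$ with $u\in[0,1]$. The solution is \emph{pure} if $u\in\{0,1\}$ a.e. Under the stationary ansatz of their Section 5.1, system (2.3) of \cite{LY26} is the case $u=1_{\{V\ge\psi\}}$.

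Set
\[
\lambda=r_2-r_1,\qquad \bar r=r_1+\beta_2\lambda,\qquad \rho=r_1+\beta_1\lambda,\qquad c=\beta_1\beta_2\lambda^2,
\]
so that $\bar r\rho-c=r_1r_2>0$. We use the variables $Z=\beta_1\beta_2\lambda(w_1-w_2)$ and $v=\psi-V$. The two equations in \eqref{pen} are equivalent to
\begin{equation}\label{sys}
(\bar r-\A)V=H+Z-\eta,\qquad(\rho-\A)Z=cV-m,
\end{equation}
with
\begin{equation}\label{etam}
\eta=Kv^-=-Kuv,\qquad m=KuZ.
\end{equation}
Two smooth functions of the data will play a central role:
\[
a=(\bar r-\A)\psi-H,\qquad q=c\psi-(\rho-\A)a.
\]
They are chosen so that $(V,Z,\eta,m)=(\psi,a,0,q)$ satisfies \eqref{sys}. The first equation in \eqref{sys} also reads
\begin{equation}\label{veq}
(\bar r-\A)v=a-Z+\eta.
\end{equation}

\begin{proposition}\label{exist}
For every $K$ there is a relaxed solution. Every relaxed solution has $V,Z>0$, and $V,Z,\eta$ are bounded by a constant independent of $K$.
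\end{proposition}
\begin{proof}
Fix $u$ with values in $[0,1]$. The equation for $w_i$ has a unique bounded solution $w_i[u]$, the fixed point of the contraction $w\mapsto\R_{r_i+K}(H+Ku\psi+K(1-u)w)$. It satisfies $0<w_i\le\max\{\|H\|_\infty/r_i,\|\psi\|_\infty\}$. Likewise $Z=\R_{\rho+K}(cV+K(1-u)Z)$ is positive.

By interior $W^2_p$ estimates and this uniqueness, weak$^*$ convergence of $u$ implies locally uniform convergence of $w_i[u]$. Hence the map
\[
u\mapsto\{\tilde u:1_{\{V[u]>\psi\}}\le\tilde u\le1_{\{V[u]\ge\psi\}}\}
\]
has a closed graph and nonempty convex values in a weak$^*$ compact convex set. The Kakutani--Fan--Glicksberg theorem gives a fixed point.

Finally, \eqref{veq} gives $(\bar r+K-\A)v=a-Z+Kv^+\ge a-Z$, so $Kv^-\le\|a-Z\|_\infty$.
\end{proof}

\subsection{A fourth-order variational inequality}

Consider the problem
\begin{equation}\label{vi}
\max\Big\{(\rho-\A)\big[(\bar r-\A)V-H\big]^+-cV,\ V-\psi\Big\}=0.
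\end{equation}
By a \emph{solution} we mean bounded nonnegative functions $V\in\mathcal W$, $Z$, $\eta$ and a nonnegative Radon measure $m$ that satisfy \eqref{sys} in distributions, together with
\begin{equation}\label{compl}
v\ge0,\qquad \eta Z=\eta v=0\ \text{a.e.},\qquad m(\{v>0\})=0.
\end{equation}
In particular $Z=[(\bar r-\A)V-H]^+$, so a solution is determined by $V$. Write
\[
\mathcal L_k=(\rho+k-\A)(\bar r+k-\A)-c=(r_1+k-\A)(r_2+k-\A).
\]
If $\eta=0$, then $m=\mathcal L_0v+q$, and \eqref{vi} is the plate obstacle problem $\min\{\mathcal L_0v+q,v\}=0$.

\begin{lemma}\label{dens}
Let $y\ge0$ be bounded, with $e^{-rh}P_hy\le y$ for all $h>0$. Then $\nu=(r-\A)y$ is a nonnegative measure. If $\limsup_{h\downarrow0}h^{-1}(y-e^{-rh}P_hy)\le\ell$ everywhere in an open set, then $\nu\le\ell\pi$ in that set.
\end{lemma}
\begin{proof}
For the first claim, integrate $h^{-1}(y-e^{-rh}P_hy)$ against a nonnegative test function, use symmetry, and let $h\downarrow0$. It follows that $P_hy=P_h\R_r\nu$ and $y\ge\R_r\nu$ everywhere. Therefore, for small $h$,
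\[
(y-e^{-rh}P_hy)(x)\ge\int_0^he^{-rt}P_t\nu(x)\,dt\ge c_xh^{1-d/2}\nu(B_{\sqrt h}(x)),
\]
where $c_x>0$ comes from the local Gaussian lower bound on the transition density. So $\nu$ has finite upper density at every point of the open set, and is absolutely continuous there. Since $P_tf\to f$ a.e.\ for bounded $f$, the first inequality, applied to truncations of the density, gives $\nu\le\ell\pi$.
\end{proof}

\begin{theorem}\label{char}
The pair $(V,Z)$ of every equilibrium solves \eqref{vi}. Conversely, every solution of \eqref{vi} comes from an equilibrium.
\end{theorem}
\begin{proof}
{\bf Step 1: identities for an arbitrary strategy.}
Let $k_h(x)=\E_x[1-M_h]$. We have $V_h=\sum_i\beta_i(\int_0^he^{-r_it}P_tH\,dt+e^{-r_ih}P_hw_i)$ and $\sum_i\beta_ir_iw_i=\bar rV-Z$. Hence
\begin{equation}\label{i1}
V_h-V=P_hV-V+\int_0^hP_tH\,dt+hP_h(Z-\bar rV)+O(h^2).
\end{equation}
All $O(\cdot)$ terms in this proof are uniform in $x$. By Dynkin's formula,
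\[
\psi-w_i=\E_x\int_0^\infty e^{-r_it}M_t\,a_i(X_t)dt,\qquad a_i=(r_i-\A)\psi-H.
\]
Splitting this integral at $h$ gives
\begin{align}
V_h-V&=-\sum_i\beta_i\E_x\Big[\int_0^he^{-r_it}(1-M_t)a_i(X_t)dt+e^{-r_ih}(1-M_h)(\psi-w_i)(X_h)\Big]\notag\\
&=-\E_x[(1-M_h)v(X_h)]+O(hk_h).\label{i2}
\end{align}
Next let $\R^M_\rho f=\E_x\int_0^\infty e^{-\rho t}M_tf(X_t)dt$, and define $w_\rho$ like $w_i$, with the rate $\rho$. The Markov property gives the resolvent identity $w_i-w_\rho=(\rho-r_i)\R^M_\rho w_i$. Subtracting the cases $i=1,2$ yields $Z=c\R^M_\rho V\ge0$. Thus $U=c\R_\rho V-Z$ is nonnegative, and
\begin{equation}\label{i3}
U-e^{-\rho h}P_hU=\E_x\Big[c\int_0^he^{-\rho t}(1-M_t)V(X_t)dt+e^{-\rho h}(1-M_h)Z(X_h)\Big]\in[0,Ck_h].
\end{equation}

{\bf Step 2: an equilibrium solves \eqref{vi}.}
Since $v\ge0$, \eqref{i1} and \eqref{i2} give $P_hV-V\le Ch$. So $y=V+C$ satisfies $e^{-h}P_hy\le y$. By \eqref{i1} and the equilibrium condition, $\limsup h^{-1}(y-e^{-h}P_hy)$ is bounded on $\mathbb R^d$. Lemma \ref{dens} shows that $\A V$ is a bounded function. Also $P_hV\to V$ everywhere, so $V$ equals its continuous version and $V\in\mathcal W$.

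Define $\eta$ and $m$ by \eqref{sys}. By \eqref{i1}, $(V_h-V)/h\to\eta$ a.e., so $\eta\ge0$. By the zero-one law and $M_0=M_0^2$, at each $x$ either $M_0=0$ a.s.\ or $M_0=1$ a.s. In the first case $v(x)=Z(x)=0$. In the second case $k_h(x)\to0$, and \eqref{i2} gives $\limsup(V_h-V)(x)/h\le0$. Hence $\eta Z=\eta v=0$ a.e.

By \eqref{i3}, $m=(\rho-\A)U\ge0$. Let $v(x)>0$, so that $k_h(x)\to0$. Since $v$ is continuous and nonnegative, $\E_x[(1-M_h)v(X_h)]\ge\frac12v(x)k_h(x)-o(h)$. The equilibrium condition and \eqref{i2} then force $k_h(x)=o(h)$. By \eqref{i3} and Lemma \ref{dens} with $\ell=0$, we get $m(\{v>0\})=0$.

{\bf Step 3: a solution defines an equilibrium.}
Choose the version $Z=c\R_\rho V-\R_\rho m$. Then $P_tZ\to Z$ everywhere, so $Z\ge0$ everywhere. On the open set $\{v>0\}$, the nonnegative functions $V$ and $Z$ are smooth, with $(\bar r-\A)V>0$ and $(\rho-\A)Z=cV$. So neither vanishes there, and $\{Z=0\}\subset\{v=0\}$.

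A Radon measure with bounded potential is smooth in the strict sense. By \citet[Theorems 5.1.6 and 5.1.7]{FOT11}, there is therefore a positive continuous additive functional $L$ with
\[
\E_x\int_0^\infty e^{-\rho t}f(X_t)dL_t=\R_\rho(fm)(x)\qquad\text{for all $x$ and all Borel $f\ge0$.}
\]
It grows only when $v(X_t)=0$. The process $e^{-\rho t}\R_\rho m(X_t)+\int_0^te^{-\rho s}dL_s$ is a right-continuous martingale in a Brownian filtration, hence continuous. So $Z(X)$ is a continuous semimartingale with drift $(\rho Z-cV)dt+dL$. Define the Markov strategy
\begin{equation}\label{strat}
M_t=1_{\{t<T\}}\exp\Big(-\int_0^t\frac{dL_s}{Z(X_s)}\Big),\qquad T=\inf\{t\ge0:Z(X_t)=0\}.
\end{equation}

Put $\tilde w_1=V+Z/(\beta_1\lambda)$ and $\tilde w_2=V-Z/(\beta_2\lambda)$. For a.e.\ $t<T$ we have $\eta(X_t)=0$. By \eqref{sys}, the drift of $\tilde w_i(X)$ before $T$ is therefore $(r_i\tilde w_i-H)dt+(\tilde w_i-\psi)dL/Z$. Consequently
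\[
e^{-r_it}M_t\tilde w_i(X_t)+\int_0^te^{-r_is}\big(M_sH(X_s)ds-\psi(X_s)dM_s\big)
\]
is a bounded local martingale on $[0,T)$. If $T<\infty$, then $Z(X_T)=v(X_T)=0$, so $\tilde w_i(X_T)=\psi(X_T)$. Letting $t\uparrow T$ gives $\tilde w_i=w_i$. Thus $(V,Z)$ is the pair of $M$. Finally, \eqref{i1}, \eqref{sys} and $P_tZ\to Z$ give $V_h-V=\int_0^hP_t\eta\,dt+o(h)$ at every point. So $M$ is an equilibrium.
\end{proof}

\section{Uniqueness and Convergence}\label{S3}

\subsection{A local energy inequality}

The next lemma yields both uniqueness and, in Section \ref{S4}, exactness.

\begin{lemma}\label{energy}
Let $(V,Z,\eta,m)$ and $(\tilde V,\tilde Z,\tilde\eta,\tilde m)$ satisfy \eqref{sys}, where the functions are bounded and $m,\tilde m$ are signed Radon measures. Write $\hat v=v-\tilde v$, $\hat Z=Z-\tilde Z$, and so on. Suppose that
\[
\hat v\hat\eta\le0\qquad\text{and}\qquad D:=-\big(\hat Z+(\bar r+\rho)\hat v\big)\hat\eta-\hat v\hat m\ge0 .
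\]
If $\chi\in C_c^\infty$, $0\le\chi\le1$, and $\Gamma(\chi)+|\A\chi|\le N$ for a constant $N$, then
\[
\int\chi^4(\hat v^2+\hat Z^2)d\pi+N\int\chi^2\Gamma(\hat v)d\pi+\int\chi^4dD\le CN^2\int_{\operatorname{supp}\chi}\hat v^2d\pi,
\]
where $C$ depends only on $\bar r,\rho,c$.
\end{lemma}
\begin{proof}
The differences satisfy $\A\hat v=\bar r\hat v+\hat Z-\hat\eta$ and $\A\hat Z=\rho\hat Z+c\hat v+\hat m$. Test both equations with $\omega\hat v$, where $\omega\in C_c^\infty$. This is allowed because $\hat v\in\mathcal W$. In the second equation, move $\A$ onto $\omega\hat v$ and substitute the first. We obtain
\begin{align}
\int\omega\big(\Gamma(\hat v)+\bar r\hat v^2+\hat v\hat Z-\hat v\hat\eta\big)d\pi&=\frac12\int\hat v^2\A\omega\,d\pi,\label{e1}\\
\int\omega\big(\hat Z^2+(\bar r-\rho)\hat v\hat Z-c\hat v^2-\hat Z\hat\eta\big)d\pi-\int\omega\hat v\,d\hat m&=-\int\hat Z\big(\hat v\A\omega+2\Gamma(\omega,\hat v)\big)d\pi.\label{e2}
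\end{align}
Add $\bar r+\rho$ times \eqref{e1} to \eqref{e2}. The left side becomes
\[
\int\omega\Big[(\hat Z+\bar r\hat v)^2+(\bar r+\rho)\Gamma(\hat v)+(\bar r\rho-c)\hat v^2\Big]d\pi+\int\omega\,dD,
\]
and the bracket is coercive because $\bar r\rho>c$.

Call the three terms on the left of the assertion $Q_1,Q_2,Q_3$, and let $Q=N^2\int_{\operatorname{supp}\chi}\hat v^2d\pi$. For $\omega=\chi^4$ we have $|\A\omega|\le12N\chi^2$ and $\Gamma(\omega)\le16N\chi^6$. Hence
\[
Q_1+Q_3\le C\sqrt{Q_1}\big(\sqrt Q+\sqrt{Q_2}\big).
\]
Identity \eqref{e1} with $\omega=\chi^2$ gives $Q_2\le\sqrt{Q_1Q}+Q$. Young's inequality finishes the proof.
\end{proof}

\subsection{Uniqueness and the limit of penalization}

\begin{assumption}\label{A2}
Either (a) $H\in L^2(\pi)$, or (b) $X$ is a standard Brownian motion.
\end{assumption}

Case (a) holds for all data if $\pi$ is finite.

\begin{theorem}\label{unique}
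Under Assumption \ref{A2}, problem \eqref{pen} has exactly one relaxed solution for each $K$, and \eqref{vi} has at most one solution.
\end{theorem}
\begin{proof}
{\bf Step 1: the signs.}
Take two solutions of the same problem. For \eqref{vi}, each of $\hat v\hat\eta$, $\hat Z\hat\eta$ and $\hat v\hat m$ is nonpositive by \eqref{compl}. For \eqref{pen}, clearly $\hat v\hat\eta\le0$. Moreover $(u-\tilde u)v\le0\le(u-\tilde u)\tilde v$, so \eqref{etam} gives
\[
\hat Z\hat\eta+\hat v\hat m=K(u-\tilde u)(\tilde Zv-Z\tilde v)\le0.
\]
Thus Lemma \ref{energy} applies in both cases.

{\bf Step 2: removing the cutoff.}
In case (a), \eqref{sys} gives $0\le V\le\R_{\bar r}H+c\R_{\bar r}\R_\rho V$. The positive operator $c\R_{\bar r}\R_\rho$ has norm at most $c/(\bar r\rho)<1$ on both $L^\infty$ and $L^2(\pi)$. Iterating, we find $V\in L^2(\pi)$, and so $\hat v\in L^2(\pi)$. Take $\chi=\chi_0(n^{-1}\log(1+|x|^2))$, where $\chi_0$ is a fixed cutoff equal to $1$ near $0$. Since $\mu$ and $\sigma$ grow at most linearly, we may take $N=C/n$. Letting $n\to\infty$ gives $\hat v=0$.

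In case (b), let $E(R)=\int_{B_R}\hat v^2dx\le CR^d$. The lemma gives $E(R)\le CR^{-4}E(2R)$. Iterating more than $d/4$ times and letting $R\to\infty$ gives $\hat v=0$.

In both cases the lemma now gives $\hat Z=0$, and then $\hat\eta=\hat m=0$. For \eqref{pen}, this implies $u=\tilde u$ a.e., because $Z>0$.
\end{proof}

We mark the relaxed solution with a superscript $K$.

\begin{theorem}\label{conv}
Under Assumption \ref{A2}, an equilibrium exists, and all equilibria have the same value $V$ and, a.e., the same $Z$. As $K\to\infty$, $V^K\to V$ in $W^2_{p,loc}$ and $Z^K\to Z$ in $L^p_{loc}$ for every $p<\infty$.
\end{theorem}
\begin{proof}
By Proposition \ref{exist}, $V^K$ is bounded in $W^2_{p,loc}$. Testing the second equation in \eqref{sys} with $\chi$ and with $\chi^2Z^K$ shows that $m^K\ge0$ is bounded in $L^1_{loc}$ and that $Z^K$ is bounded in $H^1_{loc}$. Along a subsequence, $V^K\to V$ in $C^1_{loc}$, $Z^K\to Z$ in $L^p_{loc}$, $\eta^K\to\eta$ weakly$^*$, and $m^K\to m$ vaguely.

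The limit satisfies \eqref{sys}, and $v\ge0$ because $(v^K)^-\le C/K$. On a compact subset of $\{v>0\}$, both $\eta^K$ and $m^K$ eventually vanish. Also $\eta^KZ^K=(v^K)^-m^K\to0$ in $L^1_{loc}$. So the limit solves \eqref{vi}. By Theorems \ref{char} and \ref{unique}, only the strong convergence of second derivatives remains to be proved.

On $\{v=0\}$ we have $\A v=0$ a.e., so \eqref{veq} and \eqref{compl} give $\eta^2=\eta(Z-a)$. Testing \eqref{veq} for $v^K$ with $\chi^2\eta^K$ gives
\[
\int\chi^2(\eta^K)^2d\pi\le\int\chi^2\eta^K(Z^K-a)d\pi+\frac1{2K}\int(\eta^K)^2\A(\chi^2)d\pi\longrightarrow\int\chi^2\eta^2d\pi.
\]
Hence $\eta^K\to\eta$ in $L^2_{loc}$, and so in every $L^p_{loc}$. The interior $W^2_p$ estimate completes the proof.
\end{proof}

\section{Chattering of the Penalized Equilibrium}\label{S4}

Define
\[
O=\{a>0,\ q>0\},\qquad I=O\cap\operatorname{int}\{V=\psi\}.
\]
On $I$, \eqref{veq} and \eqref{compl} give $Z=a$, and hence $m=q$. So the equilibrium \eqref{strat} randomizes on $I$, at the rate $q/a$. For the penalized problem, set
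\[
W^K=\{V^K<\psi\},\qquad S^K=\{V^K>\psi\},\qquad I^K=\operatorname{int}\{V^K=\psi\}.
\]
The agent waits on $W^K$, stops at rate $K$ on $S^K$, and is indifferent on $I^K$.

\begin{theorem}\label{main}
Under Assumption \ref{A2}, the following hold.\\
(a) If $\mathcal S\subset I$ is compact, then for all large $K$ we have $V^K=V$, $Z^K=Z$ and $u^K=q/(Ka)\in(0,1)$ a.e.\ on $\mathcal S$. In particular, if $I\ne\emptyset$, then \eqref{pen} has no pure solution for any large $K$.\\
(b) If $x_*\in O\cap\partial I$, then for large $K$ there are points $x_K\in\partial W^K\cap\partial S^K\cap\partial I^K$ with $x_K\to x_*$.\\
(c) If $d=1$, these points can be chosen so that $V^K=\psi$ on one side of $x_K$, near $x_K$. On the other side, the nearby zeros of $\psi-V^K$ are simple and form a monotone sequence $x_{K,n}\to x_K$. Thus $W^K$ and $S^K$ have infinitely many alternating components. Moreover,
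\[
\Lambda_K:=\lim_{n\to\infty}\frac{x_{K,n}-x_K}{x_{K,n+2}-x_K}\quad\text{exists, and}\quad\Lambda_K\sim4\Big(\frac{a(x_*)}{q(x_*)}K\Big)^{2/3}\quad\text{as }K\to\infty.
\]
\end{theorem}

The proof rests on three local lemmas. In them, $(v,Z,u)$ is any relaxed solution for a given $K$, and $O_K=\{0<q<Ka\}$.

\subsection{Exactness and change of sign}

\begin{lemma}\label{core}
Given a compact set $\mathcal S$ and $\delta>0$, there is $\epsilon_0>0$, independent of $K$, with the following property. Let $B_R\subset\mathcal S$ be a ball of radius $R\le1$ on which $\min\{q,Ka-q\}\ge\delta$. If $\int_{B_R}v^2dx\le\epsilon_0R^{d+8}$, then $v=0$ on the concentric ball $B_{R/2}$.
\end{lemma}
\begin{proof}
Compare the solution with $(\psi,a,0,q)$ in Lemma \ref{energy}, whose proof uses the sign conditions only on the support of $\chi$. Here $\hat v=v$ and $\hat v\hat\eta\le0$. On $B_R$,
\[
D=-\big(Z-a+(\bar r+\rho)v\big)Kv^--v(KuZ-q)\ge qv^++(Ka-q)v^-\ge\delta|v|.
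\]
Let $E(s)=\int_{B_s}v^2dx$. For $s<t\le R$, take $\chi$ equal to $1$ on $B_s$ and supported in $B_t$, with $N=C(t-s)^{-2}$. Then $f=\chi^4v$ satisfies
\[
\|f\|_1\le C(t-s)^{-4}E(t),\qquad\|\nabla f\|_2^2\le C(t-s)^{-2}E(t).
\]
Nash's inequality $\|f\|_2^{2+4/d}\le C\|\nabla f\|_2^2\|f\|_1^{4/d}$ yields
\[
E(s)^{d+2}\le C(t-s)^{-2(d+8)}E(t)^{d+4}.
\]
So the numbers $e_n=R^{-d-8}E((1+2^{-n})R/2)$ satisfy $e_{n+1}\le C^{n+1}e_n^{(d+4)/(d+2)}$. They tend to zero if $e_0$ is small enough.
\end{proof}

\begin{lemma}\label{sign}
$O_K\cap\partial I^K\subset\partial W^K\cap\partial S^K$.
\end{lemma}
\begin{proof}
Let $x_0\in O_K\cap\partial I^K$. Suppose that $v\ge0$ or $v\le0$ on some ball $B_{3R}(x_0)\subset O_K$. Put $k=0$ in the first case and $k=K$ in the second. On this ball $(\bar r+k-\A)v=a-Z\in\mathcal W$. Hence $v\in W^4_{p,loc}$ there, and
\[
\mathcal L_kv=ka-q+(Ku-k)Z.
\]
Where $v\ne0$ we have $Ku=k$, and $ka-q$ has the sign opposite to $v$. On $\{v=0\}$ we have $\mathcal L_kv=0$ a.e. Therefore $\mathcal L_k|v|\le0$ a.e.\ on the ball.

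Choose $x_1\in B_R(x_0)$ and $\epsilon\in(0,R)$ with $v=0$ on $B_\epsilon(x_1)$. Let $s=4R^2-|x-x_1|^2$ and $\zeta=(s^+)^n$, with $n\ge5$. On $B_{2R}(x_1)$,
\[
\mathcal L_k\zeta=s^{n-4}\big(n^4\Gamma(s)^2+O(n^3)\big).
\]
For large $n$, this is positive where $\epsilon\le|x-x_1|<2R$. By symmetry,
\[
\int|v|\,\mathcal L_k\zeta\,d\pi=\int\zeta\,\mathcal L_k|v|\,d\pi\le0.
\]
So $v=0$ on $B_{2R}(x_1)$. Then $x_0$ lies in the open set $I^K$, a contradiction.
\end{proof}

\subsection{The accumulation ratio in dimension one}

The function $\phi(\xi)=\xi^3-6\xi-3/\xi$ has derivative $3(\xi-1/\xi)^2$. It is an increasing bijection from $(0,\infty)$ to $\mathbb R$, with $\phi(1)=-8$ and $\phi(3)=8$. For $s\in(0,1)$, define $t=t(s)>3$ by $\phi(t)=-\phi(s)$. Let $\mathcal T:\mathbb R\to(\log\frac89,0)$ be the map $\log(s^{-2}-1)\mapsto\log(1-t^{-2})$. Since $3/s\le-\phi(s)=\phi(t)\le t^3$, implicit differentiation gives
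\[
0<\mathcal T'=\frac{t(1-s^2)^3}{s(t^2-1)^3}\le\frac{t^4}{3(t^2-1)^3}\le\frac{27}{512}.
\]
So $\mathcal T$ is a contraction. For each $\vartheta>0$ there is therefore a unique pair $s_\pm\in(0,1)$ such that, with $t_\pm=t(s_\pm)$,
\begin{equation}\label{cycle}
s_-^{-2}-1=\vartheta(1-t_+^{-2}),\qquad s_+^{-2}-1=\vartheta^{-1}(1-t_-^{-2}).
\end{equation}
Put $\Lambda(\vartheta)=t_+t_-/(s_+s_-)>9$. As $\vartheta\to\infty$, we have $s_+\to1$, $t_+\to3$, $s_-^{-2}\sim8\vartheta/9$ and $t_-^3\sim3/s_-$. Hence
\begin{equation}\label{asym}
\Lambda(\vartheta)\sim3^{4/3}(8\vartheta/9)^{2/3}=4\vartheta^{2/3}.
\end{equation}

\begin{lemma}\label{ratio}
Let $d=1$, and let $x_0\in O_K$ be an endpoint of a component of $I^K$. On the other side of $x_0$, the nearby zeros of $v$ are simple and form a monotone sequence $x_n\to x_0$. Moreover $(x_n-x_0)/(x_{n+2}-x_0)\to\Lambda(\vartheta)$, where $\vartheta=Ka(x_0)/q(x_0)-1$.
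\end{lemma}
\begin{proof}
We may assume that $x_0=0$ and that $v$ vanishes just to the left of $0$.

{\bf Step 1: blow-up.}
With $z=Z-a$, the system reads
\[
\A v=\bar rv+z-Kv^-,\qquad\A z=\rho z+cv+Ku(a+z)-q.
\]
Here $z$ vanishes just to the left of $0$, and $z''$ is locally bounded. So $z=O(x^2)$, and Gronwall's inequality gives $v^{(j)}=O(x^{4-j})$ for $j\le2$. Hence every sequence $\ell\downarrow0$ has a subsequence along which $\ell^{-4}v(\ell x)$ and $\ell^{-2}z(\ell x)$ converge in $C^1_{loc}$.

Let $y$ be the first limit, multiplied by $\sigma(0)^4/(4q(0))$. Then $y''''$ is bounded, $y=0$ on $(-\infty,0]$, and
\[
y''''=-1\ \text{ on }\{y>0\},\qquad y''''=\vartheta\ \text{ on }\{y<0\}.
\]
Since $0\notin I^K$, Lemma \ref{core} gives $\int_0^Rv^2dx>\epsilon_0R^9$ for all small $R$. So $y$ does not vanish identically on any interval $(0,R)$.

{\bf Step 2: the zeros of $y$.}
Let $j(y)=y^++\vartheta y^-$. Differentiation verifies that, for $x>0$,
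\begin{equation}\label{ham}
y'y'''-\tfrac12(y'')^2+j(y)=0,\qquad y'y''-yy'''=\int_0^x\big((y'')^2+j(y)\big)>0.
\end{equation}
At a positive zero of $y$, the derivatives $y',y'',y'''$ are therefore nonzero and of one sign. Since $y''''$ is a constant of the opposite sign wherever $y\neq0$, the function $y$ cannot keep a strict sign on $(0,\epsilon)$ or on a half-line. So the positive zeros cut $(0,\infty)$ into arcs of alternating sign, indexed by $n\in\mathbb Z$.

On the $n$th arc, $Y=|y|$ satisfies $Y''''=-b_n$, where $b_n\in\{1,\vartheta\}$. Also $Y''>0$ at the left end. Thus $Y''=\frac12b_nd_n^2(1-\xi^2)$ in a coordinate $\xi=(x-\bar x_n)/d_n$, with $d_n>0$. The first identity in \eqref{ham} determines $Y$ at $\xi=0$, and we find
\[
Y=\frac{b_nd_n^4}{24}\big(3+\gamma_n\xi+6\xi^2-\xi^4\big),\qquad Y'''=-b_nd_n\xi,
\]
for some constant $\gamma_n$. By the signs of the derivatives, the ends of the arc are $\xi=-s_n\in(-1,0)$ and $\xi=t_n>0$. Both solve $\phi(\xi)=\gamma_n$, and $\phi$ is odd, so $t_n=t(s_n)$.

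The quantity $2|y''|/(y''')^2=|\xi^{-2}-1|/b_n$ is continuous across a zero. This gives
\[
\log(s_{n+1}^{-2}-1)=\log(b_{n+1}/b_n)+\mathcal T\big(\log(s_n^{-2}-1)\big),\qquad n\in\mathbb Z.
\]
This sequence is bounded and $\mathcal T$ is a contraction, so $(s_n)$ is the two-cycle \eqref{cycle}. Across the $n$th arc, $|y'''|$ is multiplied by $t_n/s_n$. At the left end it equals $b_nd_ns_n$, so $d_{n+2}=\Lambda(\vartheta)d_n$. Summing the lengths $d_n(s_n+t_n)$, we conclude that the second zero after any positive zero $x$ is $\Lambda(\vartheta)x$.

{\bf Step 3: return to $v$.}
By Lemma \ref{sign}, positive zeros of $v$ accumulate at $0$. Apply Step 1 to any sequence of such zeros $\ell\downarrow0$. The limit has $y(1)=0$, and its positive zeros are simple. By $C^1$ convergence, along the subsequence $\ell$ is eventually a simple zero of $v$, and the second zero after it is $(\Lambda(\vartheta)+o(1))\ell$. The sequence was arbitrary, so the lemma follows.
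\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
On each compact subset of $O$, $\min\{q,Ka-q\}$ has a positive lower bound that is uniform in large $K$. By Theorem \ref{conv}, $v^K\to0$ locally uniformly on $I$. Lemma \ref{core} and a finite covering give $\mathcal S\subset I^K$ for large $K$. On $I^K$, \eqref{veq} gives $Z^K=a$, and then \eqref{sys} gives $Ku^Ka=q$. Together with Theorem \ref{unique}, this proves (a).

Let $B$ be a ball centered at $x_*$ with closure in $O$. It meets $I$, and $v\not\equiv0$ on $B$. So for large $K$ we have $B\subset O_K$ and $\emptyset\ne B\cap I^K\ne B$. A component of $B\cap I^K$ then has a boundary point $x_K\in B$, and $x_K\in\partial I^K$. Letting $B$ shrink slowly as $K\to\infty$, we get $x_K\to x_*$. Lemma \ref{sign} gives (b). Lemma \ref{ratio} and \eqref{asym} give (c).
\end{proof}

\section{Discussions and Extensions}\label{S5}

We first show that uniqueness needs a condition at infinity.

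\begin{proposition}\label{counter}
Let $X_t=x+t+\sigma B_t$ in $\mathbb R$, with $\sigma>0$ small. There are a constant $H$ and a periodic $\psi$, satisfying Assumption \ref{A1}, for which two equilibria have different values.
\end{proposition}
\begin{proof}
Let $k(t)=(e^{-r_1t}-e^{-r_2t})/\lambda$, and choose $l>0$ so that $k$ is strictly decreasing on $[l,\infty)$. With $p_t$ the Lebesgue transition density, put
\[
G(x)=\sum_{n\in\mathbb Z}\int_0^\infty k(t)p_t(x,2nl)\,dt.
\]
Then $G$ is $2l$-periodic and $\mathcal L_0G=\sum_n\delta_{2nl}$, so $G\in C^2$. We have
\[
\int_0^\infty e^{-rt}p_t(0,y)dt=\alpha^{-1}e^{(y-\alpha|y|)/\sigma^2},\qquad\alpha=\sqrt{1+2r\sigma^2}.
\]
Hence, as $\sigma\to0$, $G(0)\to\sum_{n\ge1}k(2nl)$ and $G(l)\to\sum_{n\ge1}k((2n-1)l)$. Fix $\sigma$ so small that $G(0)<G(l)$. The $l$-periodic function $\min\{G,G(\cdot+l)\}$ then equals $G$ near $0$. So there is a smooth $l$-periodic $\varphi\le G$ with $\varphi(0)=G(0)$.

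Take $H=r_1r_2/\rho$, $\psi=1-\epsilon\varphi$ and $V=1-\epsilon G$. For small $\epsilon>0$, \eqref{sys} holds with $\eta=0$, $Z=c/\rho+O(\epsilon)>0$ and $m=\epsilon\mathcal L_0G\geq0$. Also $V\le\psi$, with equality on the support of $m$. So $V$ solves \eqref{vi}. The data are $l$-periodic, so $V(\cdot+l)\ne V$ solves it too. Apply Theorem \ref{char}.
\end{proof}

The chattering argument extends beyond two discount rates. Let $\beta(t)=\sum_{i=1}^n\beta_ie^{-r_it}$, with $0<r_1<\dots<r_n$ and positive weights summing to $1$. Consider \eqref{pen} with $V=\sum_i\beta_iw_i$. The function $b(s)=\sum_i\beta_i/(s+r_i)$ has zeros $-\rho_j$, with $r_j<\rho_j<r_{j+1}$, and
\begin{equation}\label{pf}
\frac1{b(s)}=s+\bar r-\sum_{j=1}^{n-1}\frac{c_j}{s+\rho_j},\qquad\bar r=\sum_i\beta_ir_i,\quad c_j=-\frac{1}{b'(-\rho_j)}>0.
\end{equation}
Put $\rho=\rho_{n-1}$ and $c=\sum_jc_j$, and define $a$, $q$ and $O$ as before.

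\begin{theorem}\label{many}
For this discount function, relaxed solutions exist, and their values are precompact for locally uniform convergence. Suppose that $V^K\to V$ along a sequence $K\to\infty$, and let $I=O\cap\operatorname{int}\{V=\psi\}$. Along this sequence, on each compact subset of $I$ we eventually have $V^K=\psi$ and $0<u^K<1$. Parts (b) and (c) of Theorem \ref{main} also hold, with $\Lambda_K$ bounded above and below by positive multiples of $K^{2/3}$ in place of the asymptotic formula.
\end{theorem}
\begin{proof}
Let $Z_j=c_j\sum_i\beta_iw_i/(\rho_j-r_i)$. Since $b(-\rho_j)=0$, we have $(\rho_j+Ku-\A)Z_j=c_jV$, so $Z_j>0$. Evaluating \eqref{pf} at $s=-r_i$ shows that $Z:=\sum_jZ_j$ equals $\sum_i\beta_i(\bar r-r_i)w_i$. Hence \eqref{sys} holds with
\[
\eta=Kv^-,\qquad m=KuZ-e,\qquad e=\sum_j(\rho-\rho_j)Z_j\ge0.
\]
The proof of Proposition \ref{exist} gives existence and the same uniform bounds, and hence precompactness. In particular $e$ is continuous and bounded uniformly in $K$.

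Evaluating \eqref{pf} at $s=0$ gives $c<\bar r\rho$, so Lemma \ref{energy} applies. The extra term $e$ replaces $q$ by $q+e$ in the formulas for $D$, $\mathcal L_kv$ and $\A z$ in Section \ref{S4}, where now $\mathcal L_k=(\rho+k-\A)(\bar r+k-\A)-c$. Those proofs use only the continuity of $q$ and the stated inequalities. So Lemmas \ref{core}--\ref{ratio} hold with $q+e$ in place of $q$. Since $q\le q+e\le q+C$, the proof of Theorem \ref{main} gives the remaining claims.
\end{proof}

\begin{remark}
We do not know whether uniqueness holds for three or more rates. All our statements concern bounded stationary solutions. In particular, Theorem \ref{main}(a) does not exclude time-dependent pure solutions.
\end{remark}

\section{Examples}\label{S6}

\subsection{A real option}

We take the model of \cite{TWZ21} and \cite{BCL24}, with the running cost capped inside the stopping region. The state is a price $y>0$, with $\A=\frac12\sigma^2y^2\partial_y^2$ and $\psi=1$. The running cost $H$ is smooth, bounded and nondecreasing, with $H(y)=y$ for $y\le2\bar r$.

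In the coordinate $\log y$, Assumption \ref{A1} holds. So does Assumption \ref{A2}(a), because $\pi(dy)=y^{-2}dy$. For $y<2\bar r$ we have $a=\bar r-y$ and $q=\rho y-r_1r_2$. Let $\gamma_i>1$ solve $\frac12\sigma^2\gamma_i(\gamma_i-1)=r_i$, and put
\[
y_*=\frac{\gamma_1\gamma_2}{(\gamma_1-1)(\gamma_2-1)}\,\frac{r_1r_2}{\rho}.
\]

\begin{proposition}
Suppose that $y_*<\bar r$. Then the equilibrium waiting region is $(0,y_*)$, and $I=(y_*,\bar r)$. For all large $K$, problem \eqref{pen} has no pure solution, and $W^K$ has infinitely many components accumulating at a point $y_K\to y_*$, with
\[
\Lambda_K\sim4\Big(\frac{\bar r-y_*}{\rho y_*-r_1r_2}K\Big)^{2/3}.
\]
\end{proposition}
\begin{proof}
The equilibrium has the form found by \cite{BCL24}; we verify it directly. Let $V=1$ on $[y_*,\infty)$. On $(0,y_*)$, let
\[
V=\frac{\rho y}{r_1r_2}+A_1y^{\gamma_1}+A_2y^{\gamma_2},\qquad V(y_*)=1,\quad V'(y_*)=0.
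\]
There $(y\partial_y-\gamma_1)(y\partial_y-\gamma_2)v=\gamma_1\gamma_2(1-y/y_*)>0$. Integrating twice from $y_*$ gives $v>0$ on $(0,y_*)$. The same equation gives $v''(y_*)=0$ and $v'''(y_*-)<0$.

On $(0,y_*)$, put $Z=(\bar r-\A)V-H$ and $\eta=0$. Then $(\rho-\A)Z=cV$, and $V,Z$ are nonnegative at both ends of the interval. The maximum principle gives $\bar r\sup V^-\le\sup Z^-\le(c/\rho)\sup V^-$, so $V,Z\ge0$.

On $[y_*,\infty)$, put $Z=a^+$ and $\eta=a^-$. Then $Z$ is continuous, and $Z'$ jumps upward at $y_*$ and at $\bar r$. So $m$ has positive atoms at these two points, density $q>0$ between them, and density $c$ beyond $\bar r$. Thus $V$ solves \eqref{vi}. Since $y_*\in O=(r_1r_2/\rho,\bar r)$, Theorem \ref{main} applies.
\end{proof}

For instance, take $\sigma=0.2$, $r_1=0.04$, $r_2=0.4$ and $\beta_1=\frac12$. Then $\gamma_1=2$, $\gamma_2=5$, $y_*=2/11<\bar r=0.22$, and $\Lambda_K\sim4(35K/22)^{2/3}$.

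\begin{remark}
Here $Z$ has corners, so the auxiliary functions $w_i^K$ do not converge in $W^2_{p,loc}$, even weakly. The same occurs in Section 5.1 of \cite{LY26}, where the limit $f(\cdot,t,s)$ has a corner at the threshold for $t>s$. The second-order convergence of the auxiliary functions stated there therefore cannot hold in general. We have not used the convergence results of that paper.
\end{remark}

\subsection{A spherical waiting region}

Let $d$ be arbitrary, and suppose that $\pi$ is finite or that $X$ is a standard Brownian motion.

\begin{proposition}
There is a running cost $H$ such that, with $\psi=1$, the equilibrium waits on the open unit ball, $I=\{|x|>1\}$, and Theorem \ref{main}(b) applies at every point of the unit sphere.
\end{proposition}
\begin{proof}
Let $s=1-|x|^2$ and $g=-\mathcal L_0(s^3e^{-ks})$. On the unit sphere $g=24k\Gamma(s)^2-\mathcal L_0(s^3)$, which is positive for large $k$. Modify $g$ outside the closed ball so that it is smooth, bounded, and positive there. Take $H=\R_\rho(r_1r_2+\epsilon g)$, so that $q=\epsilon g$. Put $v=\epsilon(s^+)^3e^{-ks}$ and $\eta=0$.

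For small $\epsilon>0$, both $H$ and $V$ are positive, and both $a$ and $Z=a-(\bar r-\A)v$ equal $c/\rho+O(\epsilon)>0$. The measure $m=\mathcal L_0v+q$ is the sum of $q1_{\{|x|>1\}}$ and a positive measure on the sphere. So $V$ solves \eqref{vi}, and $\{|x|\ge1\}\subset O$.
\end{proof}

\end{document}
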